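# The Number of Policies in K-Adaptability under Objective Uncertainty: A Trichotomy for Constraint Graphs and Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast min-max-min robust optimization and $k$-adaptability approach the fully adaptive optimum for binary problems whose costs lie in a compact convex set. The loss caused by preparing only $k$ solutions is measured relative to the sum of the cost ranges. We determine its worst-case order for every class of constraint graphs that contains arbitrarily large graphs, where each vertex carries at most $b$ variables for a fixed $b\ge2$. Only three rates occur, and none depends on the dimension. The loss is $2^{-\Theta(k)}$ for bounded treedepth, $\Theta(1/k)$ for unbounded treedepth and bounded pathwidth, and $\Theta(1/\sqrt k)$ otherwise. In particular, problems on trees already have the slowest possible rate. The same three rates classify all Boolean constraint languages. For min-max-min problems with polyhedral uncertainty the upper bounds are attained in polynomial time, using an oracle for the deterministic problem in the third case. For fixed $k$ and classes closed under products, any additive guarantee better than the worst-case loss is NP-hard to achieve.

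*Robust Optimization · Min-max-min · K-adaptability · Approximation · Treedepth · Pathwidth*

## 1 Introduction

Plans in logistics or disaster management often have to be approved before their costs are known. A planner can then prepare a short list of plans and implement the cheapest one once the scenario is observed. Every additional plan takes effort, so one would like to know how long the list has to be.

The *min-max-min robust problem* of Buchheim and Kurtz [5] models this situation. It starts from a deterministic problem
$$\min_{x\in X}c^\top x \tag{P}$$
with $X\subseteq\{0,1\}^n$ and costs in a convex set $U\subseteq\mathbb R^n_+$, and asks for $k$ solutions whose best member has the smallest worst-case cost. For $k\ge n$ it is solvable in oracle-polynomial time, whereas it is NP-hard for every fixed $k$ [5]. Exact methods for small $k$ can be found in [7, 28].

Adding first-stage decisions gives the *$k$-adaptability problem* [4, 14, 27]; see [21] for its complexity. Under objective uncertainty $n+1$ policies recover the two-stage optimum [14].

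Our starting point is the work of Kurtz [15], who asked which $k$ achieves a given guarantee and how the answer depends on the underlying problem. He bounded the loss by $M(n)\frac{n-k}{k+1}$, where $M(n)$ bounds the cost difference of two solutions. A later bound [16] grows with the logarithm of the ratio between the dimension and $k$. Both improve on the trivial estimate only when $k$ is a constant fraction of the dimension.

A dimension-free bound of order $1/\sqrt k$ follows from Maurey's sampling argument [20, 2], and we do not claim it as new. Lower bounds and refinements for general point sets appear in [18, 24]. Faster rates are known under geometric assumptions, for example for points deep inside a polytope [10]. These results do not tell us which binary problems admit a faster rate uniformly over all dimensions and uncertainty sets. We answer this for the two standard ways of restricting a constraint system: through the graph on which variables interact, and through the types of constraints.

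**Contributions.** Let $W$ be the sum of the ranges of the cost coefficients over $U$.

- We classify all classes of constraint graphs that contain arbitrarily large graphs, with at most $b\ge2$ variables per vertex (Theorem 10).

  | Graph class | Worst-case loss | Policies for loss $\varepsilon W$ |
  |---|---|---|
  | bounded treedepth | $2^{-\Theta(k)}W$ | $\Theta(\log(1/\varepsilon))$ |
  | unbounded treedepth, bounded pathwidth | $\Theta(W/k)$ | $\Theta(1/\varepsilon)$ |
  | unbounded pathwidth | $\Theta(W/\sqrt k)$ | $\Theta(1/\varepsilon^2)$ |

  Bounded treewidth is therefore not enough to beat sampling uniformly in the dimension. The last lower bound holds on trees of degree three with budgeted uncertainty.
- We show that every Boolean constraint language has one of the same three rates, and we determine which (Theorem 11).
- For min-max-min problems with polyhedral uncertainty we attain the upper bounds by deterministic algorithms (Corollary 12). For fixed $k$ and classes closed under products, guarantees below the worst-case loss are NP-hard (Theorem 14). For spanning trees and acyclic shortest paths in multigraphs, the additive threshold is exactly $W/(4k)$.
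- Among the graph classes above, a dimension-free multiplicative bound on the loss for all nonnegative uncertainty sets exists exactly when the treedepth is bounded (Corollary 15).
- The bounds on the loss carry over to $k$-adaptability. In the facility location example of [15], the number of policies that guarantees additive error one drops from about $100{,}000$ to $1{,}231$.

Section 2 contains the definitions. Section 3 treats the min-max-min problem, Section 4 treats $k$-adaptability, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. Feasible sets are nonempty. The set $U\subseteq\mathbb R^n_+$ is nonempty, compact and convex. The interval $\{c_j:c\in U\}$ has midpoint $\bar c_j$ and length $w_j$, and $W:=\sum_jw_j$.

If all costs lie in $[m_\infty,M_\infty]$ and every solution has between $\underline p$ and $\bar p$ ones, the parameter of [15] is $M(n)=M_\infty\bar p-m_\infty\underline p$. In this case $W\le(M_\infty-m_\infty)n\le\frac n{\bar p}M(n)$.

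### 2.2 Min-max-min robust optimization

Let $f(x):=\max_{c\in U}c^\top x$, and let $X(k)$ be the set of convex combinations of at most $k$ points of $X$. By the minimax theorem [5],
$$\operatorname{opt}(k):=\min_{x^1,\dots,x^k\in X}\ \max_{c\in U}\ \min_{i\in[k]}c^\top x^i=\min_{y\in X(k)}f(y).$$
The fully adaptive value is
$$\operatorname{opt}(\infty):=\max_{c\in U}\min_{x\in X}c^\top x=\min_{x\in\operatorname{conv}(X)}f(x). \tag{1}$$
For a family $\mathcal X$ of feasible sets we define the *worst-case loss*
$$\gamma_{\mathcal X}(k):=\sup\frac{\operatorname{opt}(k)-\operatorname{opt}(\infty)}{W},$$
where the supremum is over all $X\in\mathcal X$ and all $U$ with $W>0$.

### 2.3 Two-stage robust optimization and k-adaptability

For first-stage decisions $x\in X$ and second-stage sets $Y(x)\subseteq\{0,1\}^n$, let
$$\operatorname{opt}(2RO)=\min_{x\in X}\max_{\xi\in U}\min_{y\in Y(x)}d^\top x+\xi^\top y.$$
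We assume that the minimum is attained and that $d^\top x\ge0$ on $X$. The value $\operatorname{adapt}(k)$ is obtained if $y$ must be one of $k$ policies in $Y(x)$ that are chosen together with $x$.

### 2.4 Constraint graphs and constraint languages

Let $G$ be a graph. We call $X$ *$(G,b)$-structured* if the following two conditions hold.

- The variables are partitioned into possibly empty blocks of size at most $b$, one for each vertex of $G$.
- $X$ is defined by arbitrary constraints, each involving only the blocks of one clique of $G$.

For $b=1$ this is the usual primal graph of an integer program. Larger blocks model, for instance, bounded integer variables. For a graph class $\mathcal G$, the family of all such sets with $G\in\mathcal G$ is denoted by $\mathcal X(\mathcal G,b)$.

The graph $G$ has *treedepth* at most $t$ if its vertices can be arranged in a rooted forest with at most $t$ levels so that every edge of $G$ joins a vertex to one of its ancestors.

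A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. It follows that every clique lies in a bag. The width is the largest bag size minus one. The *treewidth* is the least possible width, and the *pathwidth* is the least possible width when the tree is a path. We use two classical facts.

- **(F1)** If $\mathcal G$ has unbounded treedepth, every path is a subgraph of some member of $\mathcal G$ [19].
- **(F2)** If $\mathcal G$ has unbounded pathwidth, every forest is a minor of some member of $\mathcal G$ [25].

Chen and Müller [8] use these facts in a similar way to classify the complexity of conjunctive queries.

A *constraint language* $\mathcal L$ is a set of nonempty Boolean relations. An $\mathcal L$-system applies relations from $\mathcal L$ to tuples of binary variables $z_i$. The family $\mathcal X(\mathcal L)$ consists of the nonempty sets $\{(z,\mathbf 1-z):z\text{ solves the system}\}$. The complements are included so that either value of a variable can carry a nonnegative cost.

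## 3 Approximation guarantees for min-max-min robust optimization

This section answers three questions.

- **RQ1.** Which rates of convergence occur, and which structure determines them?
- **RQ2.** How many solutions are necessary and sufficient for a given loss?
- **RQ3.** Can polynomial-time algorithms attain these guarantees, or improve on them?

We first relate the loss to distances in $\operatorname{conv}(X)$.

**Lemma 1.** *For $x\in\operatorname{conv}(X)$ let*
$$\Phi_x(y):=\bar c^\top(y-x)+\tfrac12\sum_jw_j|y_j-x_j|.$$
*Then $f(y)\le f(x)+\Phi_x(y)$. If $y$ is random with $\mathbb Ey=x$ and $\mathbb E|y_j-x_j|\le\varepsilon$ for all $j$, then $\mathbb E\Phi_x(y)\le\varepsilon W/2$.*

*Proof.* We have $f(y)-f(x)\le\max_{c\in U}c^\top(y-x)$. Maximizing over the smallest box containing $U$ gives $\Phi_x(y)$. The linear term of $\Phi_x$ has expectation zero. ∎

**Lemma 2.** *Let $J\subseteq[n]$ be such that $\sum_{j\in J}x_j$ is constant on $X$, and let $x^*\in\operatorname{conv}(X)$. For*
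$$U=\Big\{c\in[0,1]^n:\ c_j=0\ \ (j\notin J),\ \ \sum_{j\in J}(c_j-\tfrac12)x^*_j\le0\Big\}$$
*we have $W\le|J|$, the point $x^*$ is optimal in (1), and*
$$f(y)-\operatorname{opt}(\infty)\ge\tfrac14\sum_{j\in J}|y_j-x_j^*|\qquad\text{for all }y\in\operatorname{conv}(X).$$

*Proof.* Restrict all vectors to $J$ and let $p$ be the constant sum. Substituting $e=c-\frac12\mathbf 1$ and using LP duality gives
$$f(y)=\tfrac p2+\max\{e^\top y:\|e\|_\infty\le\tfrac12,\ e^\top x^*\le0\}=\tfrac p2+\tfrac12\min_{\alpha\ge0}\|y-\alpha x^*\|_1.$$
Hence $\operatorname{opt}(\infty)=f(x^*)=p/2$. Moreover,
$$\|\alpha x^*-x^*\|_1=|\alpha-1|\,p=|\mathbf 1^\top(\alpha x^*-y)|\le\|y-\alpha x^*\|_1.$$
The triangle inequality now gives $\|y-x^*\|_1\le2\|y-\alpha x^*\|_1$. ∎

If $x^*$ is positive and constant on $J$, this $U$ is a budgeted uncertainty set with budget $|J|/2$.

### 3.1 Additive approximation guarantees

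#### Upper bounds

In this part $x^*$ is an optimal solution of (1), and $\mu$ is a distribution on $X$ with mean $x^*$. The first lemma records what standard tools give.

**Lemma 3.**

*a) For every $X$, $\operatorname{opt}(k)-\operatorname{opt}(\infty)\le W/(4\sqrt k)$.*

*b) Suppose $X$ is the set of bases of a matroid, or $X=\{x\in\{0,1\}^n:Ax\le a\}$ with $A$ totally unimodular and $a$ integral. Then $\operatorname{opt}(k)-\operatorname{opt}(\infty)\le W/(4k)$.*

*Proof.* a) Average $k$ independent samples from $\mu$. Each coordinate has variance at most $1/(4k)$, so Lemma 1 applies with $\varepsilon=1/(2\sqrt k)$.

b) The polytope $Q=k\operatorname{conv}(X)\cap[\lfloor kx^*\rfloor,\lceil kx^*\rceil]$ is integral, and each of its integer points is a sum of $k$ elements of $X$ [3, 26]. Write $kx^*$ as the mean of a random integer point $ky\in Q$. If $kx_j^*$ has fractional part $\theta$, then $\mathbb E|ky_j-kx_j^*|=2\theta(1-\theta)\le\frac12$. Apply Lemma 1. ∎

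The exponential rate uses unequal weights. Call $X$ *$N$-peelable* if every $x\in\operatorname{conv}(X)$ can be written as
$$x=\tfrac1Nv+\big(1-\tfrac1N\big)x'\qquad\text{with }v\in X,\ x'\in\operatorname{conv}(X).$$

**Lemma 4.** *A set with at most $N$ points is $N$-peelable, and so is any product of $N$-peelable sets. If $X$ is $(G,b)$-structured and $G$ has treedepth at most $t$, then $X$ is $2^{bt}$-peelable.*

*Proof.* Products are peeled factor by factor. Next consider a union of at most $q$ sets that are $N$-peelable. A point $x$ of its convex hull is a convex combination of one point from each of their convex hulls, and one of the weights is at least $1/q$. Peeling the corresponding point gives a representation of $x$ in which some $v$ has weight at least $1/(qN)$. So the union is $qN$-peelable. Single points are $1$-peelable, which proves the first sentence.

For the last claim we use induction on $t$, the case $t=0$ being trivial. Every clique lies in one tree of the forest, so $X$ is a product over these trees. Within one tree, fix the root block in each of its at most $2^b$ feasible ways. The remaining variables are structured by a graph of treedepth at most $t-1$. The rules for unions and products complete the induction. ∎

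**Lemma 5.** *Let $X$ be $N$-peelable and $\delta=(1-1/N)^k$. Then*
$$\operatorname{opt}(k)\le\frac{\operatorname{opt}(\infty)}{1-\delta}\qquad\text{and}\qquad\operatorname{opt}(k)-\operatorname{opt}(\infty)\le\delta\min\{W,M(n)\}.$$

*Proof.* Peeling $k$ times gives $x^*=(1-\delta)y+\delta x'$ with $y\in X(k)$ and $x'\in\operatorname{conv}(X)$. Thus $y\le x^*/(1-\delta)$, and the first bound follows because costs are nonnegative.

We also have $y-x^*=\delta(y-x')$. Therefore $c^\top(y-x^*)\le\delta M(n)$ for all $c\in U$, and $\|y-x^*\|_\infty\le\delta$.

Finally let $c^*$ attain the maximum in (1). Then $x^*$ minimizes $c^{*\top}x$ over $\operatorname{conv}(X)$. Since $y$ has positive weight in $x^*$, it is a minimizer too. Hence for every $c\in U$,
$$c^\top(y-x^*)=(c-c^*)^\top(y-x^*)\le\delta W.\qquad∎$$

The next lemma shows that rounding errors need not accumulate along a path. They accumulate only when we pass from one path to another. A *descending path* in a rooted tree always moves from a node to one of its children.

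**Lemma 6.** *Let $X$ be $(G,b)$-structured. Take a rooted tree decomposition of $G$ of width at most $t$, and put $q=2^{b(t+1)}$. Suppose its nodes are partitioned into descending paths so that every root-to-leaf path meets at most $h$ of them. Then*
$$\operatorname{opt}(k)-\operatorname{opt}(\infty)\le\frac{q\sqrt h}{8k}\,W.$$

*Proof.* For a node $\tau$, let $S_\tau$ be the set of assignments to the variables of its bag that have positive probability under $\mu$. We call them states. There are at most $q$ of them. Give the root an artificial parent with an empty bag and a single state. For $\tau$ with parent $\sigma$, let $K_\tau(s,s')$ be the conditional probability under $\mu$ of state $s'$ at $\tau$ given state $s$ at $\sigma$.

*From histograms to solutions.* We will construct row vectors $H_\tau\in\mathbb Z_+^{S_\tau}$ with sum $k$. We will also construct nonnegative integer matrices $F_\tau$ with row sums $H_\sigma$ and column sums $H_\tau$ that vanish wherever $K_\tau$ does.

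Given these, assign states to $k$ tokens from the top down, so that $F_\tau(s,s')$ tokens have state $s$ at $\sigma$ and state $s'$ at $\tau$. The states of one token at adjacent nodes agree on their common variables, so the token defines a vector in $\{0,1\}^n$. Every constraint lies in a bag and is satisfied by all states of that bag. Hence this vector belongs to $X$. Let $y\in X(k)$ be the average of the $k$ vectors.

*Rounding one path.* Process the paths from the top down. Consider a path $\tau_1,\dots,\tau_r$, and let $\tau_0$ be the parent of $\tau_1$. The histogram $H_{\tau_0}$ is already known. Put
$$\hat H_{\tau_i}=H_{\tau_0}K_{\tau_1}\cdots K_{\tau_i}.$$
These vectors are the node throughputs of a flow in the layered network with layers $S_{\tau_0},\dots,S_{\tau_r}$. The flow starts from the integer supplies $H_{\tau_0}$ and splits according to the matrices $K_{\tau_i}$.

By flow integrality, it is a convex combination of integer flows in which every arc value and every throughput is rounded up or down. As in dependent rounding [11], draw one of these flows according to its weight. It defines $F_{\tau_i}$ and $H_{\tau_i}$ for $i\in[r]$. The error $E_{\tau_i}=H_{\tau_i}-\hat H_{\tau_i}$ has coordinate sum zero. Conditional on all earlier draws, each of its entries has mean zero and variance at most $1/4$.

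*The error of one variable.* Let variable $j$ occur in the bag of $\tau$. The path from the root to $\tau$ meets $\ell\le h$ paths of the partition. Let $\sigma_1,\dots,\sigma_\ell=\tau$ be its last nodes on these paths, and let $\sigma_0$ be the artificial parent.

Let $g_i(s)\in[0,1]$ be the probability that the Markov chain with transition matrices $K$, started in state $s$ at $\sigma_i$, reaches at $\tau$ a state with $x_j=1$. Put $Z_i=H_{\sigma_i}g_i$. The matrices $K$ map the bag marginals of $\mu$ to each other, so $Z_0=kx_j^*$. Also $Z_\ell=ky_j$, and
$$Z_i-Z_{i-1}=E_{\sigma_i}g_i=E_{\sigma_i}\big(g_i-\tfrac12\mathbf 1\big).$$
These are martingale differences. By the triangle inequality in $L^2$, each has norm at most $q/4$. Hence $\mathbb Ey_j=x_j^*$ and $\mathbb E|y_j-x_j^*|\le q\sqrt h/(4k)$. Lemma 1 finishes the proof. ∎

#### Lower bounds

**Lemma 7.** *Let $H$ be a forest that is a minor of $G$. For every $(H,b)$-structured instance there is a $(G,b)$-structured instance with the same values of $W$, $\operatorname{opt}(k)$ and $\operatorname{opt}(\infty)$.*

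*Proof.* Each vertex $v$ of $H$ corresponds to a connected branch set in $G$. Place a copy of the block of $v$ on every vertex of this set, and require adjacent copies to be equal. Each original constraint involves one block or two adjacent blocks, so it can be imposed on a vertex or an edge of $G$. One copy of each block keeps its costs and the other copies cost zero. All remaining blocks are empty. ∎

**Lemma 8.** *For each of the following sets there is a $U$ for which $(\operatorname{opt}(k)-\operatorname{opt}(\infty))/W$ is at least the stated value.*

*a) $\{(z,\mathbf 1-z):z\in\{0,1\}^r\}$ with $r=2^{k+1}$: value $2^{-k-5}$.*

*b) $\{(z,\mathbf 1-z):z\in\{0,1\}^r,\ z_1\le\dots\le z_r\}$ with $r=2k+2$: value $\frac1{32(k+1)}$.*

*c) The unit vectors in $\mathbb R^{2k}$: value $\frac1{4k}$.*

*Proof.* For a) and b), apply Lemma 2 to all $2r$ coordinates with $z^*_i=i/r$. The first $r$ coordinates of a point of $X(k)$ take at most $2^k$ distinct values in case a), and at most $k+1$ in case b). In both cases this number is $r/2$.

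Each value is at distance less than $1/(2r)$ from at most one target $i/r$. So at least $r/2$ of these coordinates have error at least $1/(2r)$, and the same holds for their complements. The loss is therefore at least $1/8$, while $W\le2r$.

For c), take $U=\{c\in[0,1]^{2k}:\mathbf 1^\top c\le k\}$. Then $\operatorname{opt}(k)=1$, $\operatorname{opt}(\infty)=1/2$ and $W=2k$. ∎

The central construction forces a new error of order $1/k$ on every level of a tree, whatever weights the $k$ solutions receive. A martingale argument shows that later levels cannot cancel these errors.

**Lemma 9.** *Let $1\le h\le k$. There is a $(T,2)$-structured set, where $T$ is a tree of maximum degree at most three with fewer than $2(2k)^h$ vertices, and a budgeted uncertainty set such that*
$$\operatorname{opt}(k)-\operatorname{opt}(\infty)\ge\frac{\sqrt h}{512\,k}\,W>0.$$

*Proof.* *The instance.* Put $D=2k$ and $\beta=1-1/D$. Take the complete $D$-ary tree of depth $h$, with a binary variable $a_v$ for each node, and impose
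$$a_{\rm root}=1,\qquad\sum_{u\text{ child of }v}a_u=(D-1)\,a_v\quad\text{for every inner node }v. \tag{2}$$
Call $v$ active if $a_v=1$. An active node has exactly one inactive child, and all children of an inactive node are inactive.

Let $J$ be the set of leaves. Every solution has $(D-1)^h$ active leaves. Choosing the inactive children uniformly at random gives a point $x^*\in\operatorname{conv}(X)$ whose leaf coordinates all equal $\beta^h\ge1-h/D\ge\frac12$. We use the set $U$ of Lemma 2, which is budgeted.

*The structure.* Let $T$ join each node to its first child and to its next sibling. This is a tree of maximum degree at most three. Give each non-root node a second variable $s_u$ of cost zero, and impose the following rules on the pairs $(a_u,s_u)$.

- A first child has pair $00$ if its parent is inactive, and $10$ or $01$ otherwise.
- From one sibling to the next, the allowed transitions are $00\to00$, $10\to10$, $10\to01$, $01\to11$ and $11\to11$.
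- A last child does not have pair $10$.

The solutions of these rules project bijectively onto the solutions of (2).

*A martingale.* Fix $y\in X(k)$, and write $y_v$ for its coordinate $a_v$. Let $v_0,\dots,v_h$ be a uniformly random root-to-leaf path and set $Z_i=y_{v_i}/\beta^i$. By (2), this is a nonnegative martingale with $Z_0=1$.

In each of the $k$ solutions that form $y$, at most one child of $v$ has a value different from $a_v$. Hence $y_u=y_v$ for at least $D-k=D/2$ children $u$ of $v$. Given $v_i$, we therefore have with probability at least $\frac12$ that
$$Z_{i+1}-Z_i=\frac{Z_i}{D-1}\ge\frac{Z_i}{2k}. \tag{3}$$

*The martingale moves away from one.* Put $s=1/(4k)$, $\eta=s\sqrt h\le\frac14$ and $\Delta=\mathbb E|Z_h-1|$. We claim that $\Delta\ge\eta/16$. The argument is an elementary relative of Burkholder's square function inequality [6].

We may assume $\Delta\le\eta/2$. By Jensen's inequality, $\mathbb E|Z_i-1|\le\Delta$ for all $i$. By Markov's inequality, $|Z_i-1|\le\eta$ with probability at least $\frac12$. In that case $Z_i\ge\frac12$. So by (3), for each $i<h$ the event
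$$|Z_i-1|\le\eta\quad\text{and}\quad Z_{i+1}\ge Z_i+s \tag{4}$$
has probability at least $\frac14$.

Define the convex differentiable function
$$\varphi(z)=\begin{cases}(z-1)^2&\text{if }|z-1|\le2\eta,\\4\eta|z-1|-4\eta^2&\text{otherwise,}\end{cases}$$
and let $B(z,z')=\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)$. The function $B$ is nonnegative, and it is nondecreasing in $z'$ for $z'\ge z$. On the event (4), both $Z_i$ and $Z_i+s$ lie in the quadratic range of $\varphi$, because $s\le\eta$. Thus $B(Z_i,Z_{i+1})\ge s^2$ on this event.

By the martingale property, $\mathbb E\varphi(Z_{i+1})-\mathbb E\varphi(Z_i)=\mathbb EB(Z_i,Z_{i+1})\ge s^2/4$. Since $\varphi(z)\le4\eta|z-1|$, summing over $i$ yields
$$4\eta\Delta\ge\mathbb E\varphi(Z_h)\ge\frac{hs^2}4=\frac{\eta^2}4.$$
This proves the claim. Consequently,
$$\sum_{j\in J}|y_j-x_j^*|=|J|\,\beta^h\Delta\ge|J|\,\frac{\sqrt h}{128\,k},$$
and Lemma 2 gives the result. ∎

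#### The classification

**Theorem 10.** *Let $\mathcal G$ be a class containing graphs with arbitrarily many vertices, let $b\ge2$, and write $\gamma=\gamma_{\mathcal X(\mathcal G,b)}$. The following holds for all $k\ge1$.*

*a) If $\mathcal G$ has treedepth at most $t$, then*
$$2^{-k-5}\le\gamma(k)\le(1-2^{-bt})^k.$$

*b) If $\mathcal G$ has unbounded treedepth and pathwidth at most $t$, then*
$$\frac1{4k}\le\gamma(k)\le\frac{2^{b(t+1)}}{8k}.$$

*c) If $\mathcal G$ has unbounded pathwidth, then*
$$\frac1{512\sqrt k}\le\gamma(k)\le\frac1{4\sqrt k}.$$

*Proof.* The upper bounds follow from Lemmas 4 and 5, from Lemma 6 with $h=1$, and from Lemma 3a), respectively.

For the lower bounds we use Lemma 7. The set in Lemma 8a) is structured by an edgeless graph, which is a minor of every sufficiently large graph. This gives a).

The unit vectors $z$ of Lemma 8c) become structured by a path if we add binary prefix sums of cost zero. The blocks are $(z_i,s_i)$, and the constraints are $s_1=z_1$, $s_i=s_{i-1}+z_i$ and $s_{2k}=1$. Together with (F1) this gives b).

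Lemma 9 with $h=k$ and (F2) give c). ∎

The assumption $b\ge2$ is needed. If $b=1$ and $G$ is a forest, complementing suitable variables turns all constraints into fixings and inequalities $x_i\le x_j$. The system is then totally unimodular, and Lemma 3b) gives the rate $1/k$.

We now restrict the constraints instead of the graph. The proof uses a notion of expressibility from valued constraint satisfaction [9].

**Theorem 11.** *Let $\mathcal L$ be a constraint language and write $\gamma=\gamma_{\mathcal X(\mathcal L)}$. A fixing is a constraint $z_i=0$ or $z_i=1$.*

*a) If every relation in $\mathcal L$ is a conjunction of fixings and constraints $z_i=z_j$ and $z_i\ne z_j$, then $2^{-k-5}\le\gamma(k)\le2^{-k}$.*

*b) Otherwise, if every relation is a conjunction of fixings and constraints $z_i\le z_j$, then $\frac1{32(k+1)}\le\gamma(k)\le\frac1{4k}$.*

*c) In all other cases, $\frac1{512\sqrt k}\le\gamma(k)\le\frac1{4\sqrt k}$.*

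*Proof.* In case a), each feasible set is a product of sets with at most two points, so Lemmas 4, 5 and 8a) apply. The other two upper bounds follow from Lemma 3, since the system in case b) is totally unimodular. It remains to prove the lower bounds in b) and c).

*Expressible relations.* A face of a relation is its set of minimizers for some linear function. Call a nonempty relation *expressible* if it is a coordinate projection of a face of the solution set of an $\mathcal L$-system. Faces and projections of expressible relations are expressible. So are satisfiable conjunctions: use separate auxiliary variables and add the linear functions.

A lower bound for an expressible relation is also a lower bound for $\gamma$. To see this, give the auxiliary variables cost zero. Up to a constant, the linear function defining the face is a nonnegative cost vector on $(z,\mathbf 1-z)$. Add a large multiple of it to every scenario. Every solution on the face is then always cheaper than every solution outside it. Hence $\operatorname{opt}(k)$ and $\operatorname{opt}(\infty)$ are shifted by the same constant, and $W$ does not change.

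*If $\mathrm{NAND}=\{00,01,10\}$ or $\mathrm{OR}=\{01,10,11\}$ is expressible, then every nonempty relation $R$ is.* Disequality is a face of both, so we may assume that NAND is expressible. Pairwise NAND constraints, followed by maximizing the sum, express that exactly one of a given set of variables equals one. Now $R$ is the projection onto $z$ of the system
$$\sum_{r\in R}\lambda_r=1,\qquad z_j+\sum_{r\in R:\,r_j=0}\lambda_r=1\quad\text{for all }j.$$

*Suppose that neither NAND nor OR is expressible.* Let $R\in\mathcal L$, and consider a minimal partial assignment that has no extension in $R$. Let $S$ be its set of coordinates. By minimality, the projection of $R$ onto $S$ contains all $|S|$ Hamming neighbours of this assignment, and these form a face. If $|S|\ge3$, two coordinates of the assignment have the same value. Projecting the face onto them gives NAND or OR, a contradiction.

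So $R$ is the conjunction of its projections onto at most two coordinates. Each nontrivial projection consists of fixings or is an equality, a disequality or an implication $z_i\le z_j$. An implication and a disequality together express NAND, so they cannot both occur in $\mathcal L$. If no implication occurs, we are in case a). If one occurs, we are in case b).

It follows that the implication is expressible in case b), and every nonempty relation is expressible in case c). Lemmas 8b) and 9 give the lower bounds. ∎

#### Ranges for k with a given approximation guarantee

Inverting Theorem 10 gives the number of solutions that guarantees loss at most $\varepsilon W$, for $0<\varepsilon<1$.

| Case | Necessary | Sufficient |
|---|---|---|
| a) | $k\ge\log_2(1/\varepsilon)-5$ | $k\ge2^{bt}\ln(1/\varepsilon)$ |
| b) | $k\ge1/(4\varepsilon)$ | $k\ge2^{b(t+1)}/(8\varepsilon)$ |
| c) | $k\ge1/(512\varepsilon)^2$ | $k\ge1/(4\varepsilon)^2$ |

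Bounded treewidth still helps if the bound may depend on $n$. After deleting vertices with empty blocks, a graph of treewidth $t$ has a decomposition of width at most $t$ with at most $n$ nodes. Continue each path into the child with the largest subtree. Every change of path then at least halves the subtree, so $h\le1+\log_2n$. Lemma 6 yields
$$\operatorname{opt}(k)-\operatorname{opt}(\infty)\le\frac{2^{b(t+1)}\sqrt{1+\log_2n}}{8k}\,W. \tag{5}$$
Conversely, for $n\ge8k$, Lemma 9 gives instances on trees with at most $n$ variables and loss $\Omega\big(\sqrt{\min\{k,\log n/\log(2k)\}}\;W/k\big)$.

#### Complexity

The upper bounds lead to the following algorithm. We denote the objective value of its output by $\operatorname{approx}(k)$.

> **Algorithm 1**
>
> 1. Compute an optimal $x^*$ of (1) and a distribution $\mu$ on at most $n+1$ solutions with mean $x^*$.
> 2. Compute $x^1,\dots,x^k\in X$ according to the structure of $X$.
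>    - Bounded treedepth: peel $k$ times (Lemmas 4 and 5).
>    - Bounded pathwidth or treewidth: minimize $\Phi_{x^*}$ over all consistent choices of the matrices $F_\tau$ (Lemma 6).
>    - Totally unimodular system or matroid: minimize $\Phi_{x^*}(y)$ over the integer points $ky\in Q$ and decompose the minimizer (Lemma 3b).
>    - Otherwise: derandomize the sampling of Lemma 3a).
> 3. Return $x^1,\dots,x^k$.

**Corollary 12.** *Let $U$ be a rational polytope given by inequalities. Then $\operatorname{approx}(k)$ satisfies the bound proved for $\operatorname{opt}(k)$ in the respective lemma. Algorithm 1 is deterministic and runs in time polynomial in the input size and $k$ under the following assumptions.*

- *In the first two cases, $b$ and $t$ are fixed, the constraints are given as tables, and the forest or decomposition is given.*
- *In the third case, the system or an independence oracle is given.*
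- *In the last case, a linear optimization oracle for $X$ is given.*

*Proof.* In every case we can optimize linear functions over $X$, in the first two by dynamic programming. So Step 1 takes polynomial time, as does decomposing any rational point of $\operatorname{conv}(X)$ [5, 12].

To peel, go down the forest and choose for each block its most likely value under $\mu$, given the values chosen for its ancestors. This is the vector $v$ of Lemma 4. Replace the current point $x$ by $(Nx-v)/(N-1)$, decompose it again, and repeat. Encoding lengths remain polynomial over $k$ steps.

In the second case, assign each variable to one bag containing it. Then $\Phi_{x^*}$ is a sum of terms that each depend on one histogram. Each $F_\tau$ has at most $(k+1)^{q^2}$ possible values, so dynamic programming finds the minimum.

In the third case, $\Phi_{x^*}(y)$ agrees with an affine function when $ky$ is an integer point of $Q$. It can thus be minimized by linear programming, and the decomposition takes polynomial time [26].

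In the last case, the conditional expectations of $\Phi_{x^*}$ are explicit binomial sums, so the samples can be fixed one by one. In each of the last three cases the value found is at most $\mathbb E\Phi_{x^*}$. ∎

**Remark 13.** The algorithm of [5, 15] and its variant in [15] select $k$ solutions from an optimal solution for $k=n$. Such a selection can be stuck at the slowest rate.

Take $X=\{(z,\mathbf 1-z)\}$ with unconstrained variables $z_S$ indexed by the sets $S\subseteq[2k]$. Let $v^i$ have $z_S=1$ exactly if $i\in S$, and let $x^*$ be the average of $v^1,\dots,v^{2k}$. Take $U$ from Lemma 2 with $J=[n]$, so that these $2k$ solutions attain $\operatorname{opt}(\infty)$.

Convex weights $\lambda$ supported on $k$ of them satisfy $\|\lambda-\frac1{2k}\mathbf 1\|_2^2\ge\frac1{2k}$. Khintchine's inequality $\mathbb E|\sum_i\pm\alpha_i|\ge\|\alpha\|_2/\sqrt2$ then gives a mean coordinate error of at least $1/(4\sqrt k)$. Every selection therefore loses at least $W/(16\sqrt k)$, while Algorithm 1 loses at most $2^{-k}W$.

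Our guarantees compare the output with $\operatorname{opt}(\infty)$. One might hope to do better by comparing it with $\operatorname{opt}(k)$. The next theorem rules this out.

**Theorem 14.** *Let $\mathcal X$ be closed under Cartesian products. Fix $k$ and a constant $0\le\gamma'<\gamma_{\mathcal X}(k)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds $k$ solutions of value at most $\operatorname{opt}(k)+\gamma'W$ for all $X\in\mathcal X$ and all polytopes $U$ given by inequalities. This holds even if $X$ is a power of one fixed set, so that (P) is trivial.*

The proof is in the Appendix. The theorem applies to every $\mathcal X(\mathcal L)$, and to $\mathcal X(\mathcal G,b)$ when $\mathcal G$ is closed under disjoint unions. For these families the three rates therefore also describe polynomial-time approximability, given an oracle for (P) in the third case.

Powers of the set in Lemma 8c) are the spanning trees, and also the source-sink paths, of a series of bundles of parallel edges. Together with Lemma 3b) and Corollary 12, this shows that $W/(4k)$ is the exact additive threshold for spanning trees and acyclic shortest paths in multigraphs, for fixed $k$ and polyhedral $U$.

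### 3.2 Multiplicative approximation guarantees

The multiplicative bounds of [15] require a bounded ratio $M_\infty/m_\infty$. We can say exactly for which graph classes a dimension-free bound holds without any assumption of this kind.

**Corollary 15.** *Let $b\ge2$. If $\mathcal G$ has treedepth at most $t$, then for all $X\in\mathcal X(\mathcal G,b)$ and all $U$,*
$$\operatorname{opt}(k)\le\frac{\operatorname{opt}(\infty)}{1-(1-2^{-bt})^k}.$$
*If $\mathcal G$ has unbounded treedepth, then $\operatorname{opt}(k)/\operatorname{opt}(\infty)$ is unbounded for every $k$.*

*Proof.* The first part follows from Lemmas 4 and 5. For the second, embed the unit vectors of $\mathbb R^r$ as in the proof of Theorem 10b), and let $U$ be the standard simplex. For $r\ge k$ we have $\operatorname{opt}(k)=1/k$ and $\operatorname{opt}(\infty)=1/r$. ∎

With a bounded cost ratio all three rates reappear. If $m_\infty\underline p>0$, then $\operatorname{opt}(\infty)\ge m_\infty\underline p$ gives
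$$\operatorname{opt}(k)\le\Big(1+\frac{M_\infty-m_\infty}{m_\infty}\cdot\frac n{\underline p}\cdot\gamma(k)\Big)\operatorname{opt}(\infty).$$
This is independent of the dimension when $\underline p=\Omega(n)$.

For minor-closed $\mathcal G$ and $b\ge4$, the rates cannot be improved in this setting either. Such a class contains the graphs of our lower-bound instances themselves. Add the complement of every variable and raise all costs by one. The costs then lie in $[1,2]$, every solution has $n/2$ ones, the loss is unchanged, and $\operatorname{opt}(\infty)\le n=O(W)$.

## 4 Approximation guarantees for k-adaptability problems

For two-stage problems, only the structure that remains after fixing the first stage matters. First-stage variables may appear in any number of constraints.

**Corollary 16.** *If $Y(x)\in\mathcal X$ for every first-stage decision $x$, then*
$$\operatorname{adapt}(k)\le\operatorname{opt}(2RO)+\gamma_{\mathcal X}(k)\,W,$$
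*and no smaller coefficient is valid for all such problems. Hence Theorems 10 and 11 also classify $k$-adaptability. If every $Y(x)$ is $N$-peelable, both bounds of Lemma 5 hold with $\operatorname{adapt}(k)$ and $\operatorname{opt}(2RO)$ in place of $\operatorname{opt}(k)$ and $\operatorname{opt}(\infty)$.*

*Proof.* Fix an optimal first-stage decision $x$. By (1), its second-stage value is $\operatorname{opt}(\infty)$ for the set $Y(x)$. Apply the respective bound to $Y(x)$ and add $d^\top x\ge0$. For the converse, min-max-min problems are the special case with a single first-stage decision. ∎

For any given first-stage decision, Algorithm 1 computes the policies under the assumptions of Corollary 12. We make no claim about the complexity of finding that decision.

**Example 17 (Facility location).** Consider the uncapacitated problem of [15] with $s$ locations and $r$ customers. Once the facilities are open, $Y(x)$ is a product of $r$ sets with at most $s$ points each, so it is $s$-peelable. For every $U$ and every number of customers,
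$$\operatorname{adapt}(k)\le\frac{\operatorname{opt}(2RO)}{1-(1-1/s)^k}.$$
In this special case, peeling is the greedy assignment with geometric weights known from speed-robust scheduling, where the same ratio appears [17].

For $s=100$, already $460$ policies guarantee a relative error of at most $1\%$. The numerical example in [15] has $r=1000$, $n=100{,}000$ and costs in $[784,1020]$, so that $M(n)=236{,}000$. Since $0.99^{1231}\cdot236{,}000<1$, additive error one is guaranteed with $k=1231$. The bound given in [15] is $0.999996\,n$.

**Example 18 (Planning over time).** Suppose the second stage has at most $b$ binary decisions per period, and every constraint involves at most $t+1$ consecutive periods. Minimum up and down times of bounded length for a fixed number of machines are of this form. The pathwidth is at most $t$, so $O(1/\varepsilon)$ policies give loss $\varepsilon W$ for every horizon length. For $b\ge2$ and $t\ge1$, Theorem 10b) shows that this order is necessary for the class of all such problems.

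## 5 Conclusion

For classes defined by constraint graphs with a fixed block size $b\ge2$, or by Boolean constraint languages, the number of policies needed for loss $\varepsilon W$ has order $\log(1/\varepsilon)$, $1/\varepsilon$ or $1/\varepsilon^2$. For graphs, the boundaries are bounded treedepth and bounded pathwidth. The two faster rates are obtained by building new solutions from parts of old ones, and Remark 13 shows that selecting from an optimal list can fail to reach them.

Two questions remain open. First, for bounded treewidth and given $n$, the upper bounds in (5) and Lemma 3a) differ from our lower bound by a factor of up to order $\sqrt{\log k}$. Second, we do not know whether the gap between exponential convergence and the rate $1/k$ persists for arbitrary families of binary sets.

## Appendix

### Proof of Theorem 14

We turn an instance with a large loss into a hardness gadget, in the spirit of [22]. The long-code encoding and its decoding from linear coefficients are standard; compare [13].

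A *Label Cover* instance consists of a bipartite graph $(A,B,E)$ without isolated vertices, alphabets $\Sigma_A$ and $\Sigma_B$, and maps $\pi_e:\Sigma_A\to\Sigma_B$. A labeling $\ell$ satisfies the edge $e=uv$, with $u\in A$ and $v\in B$, if $\pi_e(\ell_u)=\ell_v$. For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish two cases [1, 23]: some labeling satisfies all edges, or no labeling satisfies more than a $\delta$-fraction.

*The gadget.* Choose $X_0\in\mathcal X$, of dimension $n_0$, together with $U_0$ and a rational $\eta>0$ such that
$$\operatorname{opt}_0(k)-\operatorname{opt}_0(\infty)>\gamma'W_0+2\eta. \tag{6}$$
The index $0$ refers to this instance. By continuity we may take $U_0$ to be a rational polytope. It contains two distinct rational points $c'$ and $c''$, since the loss is positive. Let $M>0$ be a rational upper bound on $c^\top x$ over $U_0\times X_0$.

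Write a rational optimal solution $x^*$ of (1) as the average of a multiset $\Omega$ of elements of $X_0$. By repeating elements we may assume $|\Omega|\ge2M/\eta$. Put
$$C=n_0\max_{c\in U_0}\|c\|_2^2,\qquad L=\lceil16C/\eta^2\rceil,\qquad\delta=\frac{\eta}{4ML}.$$
None of these constants depends on the Label Cover instance.

*The reduction.* Let $X=X_0^r$. It has one *main* factor for each pair $(e,\omega)$ with $e\in E$ and $\omega\in\Omega^{\Sigma_B}$, and one *auxiliary* factor for each $u\in A$. Since $|A|\le|E|$, we have $M|A|\le r\eta/2$.

For $v\in B$, let $c_v(\omega)$ be the average of the cost vectors $c_{e,\omega}$ over the edges $e$ at $v$. For $l\in\Sigma_B$ define
$$g_v(l)=\mathbb E_\omega\big[c_v(\omega)^\top\omega(l)\big],$$
where $\omega$ is uniform. This is a linear function of the costs, and on $U_0^r$ its values lie in $[0,M]$.

Let $U$ consist of those $c\in U_0^r$ whose auxiliary parts have the form $c_u=(1-\theta_u)c'+\theta_uc''$ with $\theta_u\in[0,1]$, and which satisfy
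$$\sum_{e=uv}g_v(\pi_e(l))\le M\deg(u)\,\theta_u\qquad(u\in A,\ l\in\Sigma_A),$$
$$\sum_{u\in A}M\deg(u)\,\theta_u\le|E|\big(\operatorname{opt}_0(\infty)+\tfrac\eta2\big).$$
Each $\theta_u$ is an affine function of $c_u$. So $U$ is described by polynomially many linear inequalities in $c$, and $W\le rW_0$.

A choice of costs in $U_0$ for the main factors extends to a point of $U$ if and only if
$$\frac1{|E|}\sum_{e=uv}g_v(\pi_e(\ell_u))\le\operatorname{opt}_0(\infty)+\tfrac\eta2\quad\text{for every labeling }\ell\text{ of }A. \tag{7}$$
If all main factors have the same cost vector $c$, then $g_v(l)=c^\top x^*\le\operatorname{opt}_0(\infty)$. Hence $U$ is nonempty.

*Completeness.* Suppose $\ell$ satisfies all edges. In the factor $(e,\omega)$ with $e=uv$, choose the solution $\omega(\ell_v)$. In every scenario the average cost of a main factor is the left side of (7). The auxiliary factors cost at most $r\eta/2$ in total. Thus
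$$\operatorname{opt}(k)\le\operatorname{opt}(1)\le r\big(\operatorname{opt}_0(\infty)+\eta\big). \tag{8}$$

*Soundness.* Suppose no labeling satisfies more than a $\delta$-fraction of the edges. Fix arbitrary costs in $U_0$ for the main factors. Since $c_v(\omega)\in U_0$,
$$g_v(l)\le\operatorname{opt}_0(\infty)+\mathbb E_\omega\big[c_v(\omega)^\top(\omega(l)-x^*)\big].$$
The random vectors $\omega(l)-x^*$, $l\in\Sigma_B$, are orthogonal in $L^2$ and have squared norm at most $n_0$. By Bessel's inequality, the squares of the expectations on the right sum to at most $C$. So at most $L$ labels satisfy $g_v(l)>\operatorname{opt}_0(\infty)+\eta/4$. Call them the list of $v$.

For any labeling of $A$, the label $\pi_e(\ell_u)$ lies in the list of $v$ for at most an $L\delta$-fraction of the edges $e=uv$. Otherwise, choosing a random label from each list would satisfy more than a $\delta$-fraction in expectation. The left side of (7) is therefore at most
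$$\operatorname{opt}_0(\infty)+\tfrac\eta4+ML\delta=\operatorname{opt}_0(\infty)+\tfrac\eta2.$$
So every choice of costs for the main factors extends to a point of $U$. Each factor of a point $y\in X(k)$ lies in $X_0(k)$, and all costs are nonnegative. Hence
$$\operatorname{opt}(k)\ge(r-|A|)\operatorname{opt}_0(k)\ge r\big(\operatorname{opt}_0(k)-\eta\big). \tag{9}$$

In the first case, an algorithm with additive guarantee $\gamma'W$ returns a solution of value at most $r(\operatorname{opt}_0(\infty)+\eta+\gamma'W_0)$ by (8). By (6), this is smaller than the bound (9) that holds in the second case. The value of a solution can be computed by linear programming, so the algorithm distinguishes the two cases. ∎
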